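# Appointment Scheduling with Identical Discrete Durations: Periodicity and Leaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Begen and Queyranne proved that integer processing durations admit an optimal appointment schedule that is integer. We ask what this schedule looks like when the jobs are many and alike. Let the durations be i.i.d., bounded, and integer with span one. Let all jobs have the same cost rates, apart from a possible overtime premium on the last job. For every ratio of the rates outside a set of Hausdorff dimension zero, there is an integer $q$ such that every optimal integer schedule, for any number $n$ of jobs, repeats one pattern of $q$ allocated durations. The only exceptions are a bounded number of jobs at each end and at most $q-1$ *leaps*, places of bounded length where the pattern slips. If there are $m$ leaps, they divide the session into $m+1$ parts that are equal up to $O(\log n)$. Every number of leaps from $0$ to $q-1$ occurs for unit jobs with no-shows. For a fixed distribution and fixed rates of this kind, a bounded number of cost evaluations yields an exact optimum.

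*Key words:* appointment scheduling; balanced sequences; devil's staircase; random walks; overbooking

*MSC subject classification:* Primary: 90B36; secondary: 90C10, 60G50

## 1. Introduction and motivation.

A clinic books a long list of similar patients with one physician, paying for idle time and for waiting. Begen and Queyranne [6] showed that if durations are integer, then nothing is lost by using integer appointment dates. They also gave a polynomial time algorithm for finding these dates. The literature on identical jobs, meanwhile, describes the optimal allocated durations as a dome with a nearly flat top. There is no reason for the height of that top to be an integer. What, then, does the optimal integer schedule look like?

It looks like a calendar. Consider i.i.d. bounded integer durations and common cost rates, as specified in §3. For all cost ratios outside a set of Hausdorff dimension zero, the best long-run spacing is a fraction $b/q$. We prove that every optimal integer schedule for $n$ jobs then has dates

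$$A_k=\Big\lfloor \frac{kb+s+\varepsilon\,|\{j: t_j\le k\}|}{q}\Big\rfloor$$

for all but a bounded number of indices $k$. Here $s$ is an integer, $\varepsilon=\pm1$, and there are $m\le q-1$ leaps, located at

$$t_j=\frac{jn}{m+1}+O(\log n).$$

This is a statement about exact minimizers, with constants that do not depend on $n$.

Leaps arise because each end of the session favors a particular phase of the periodic pattern. Depending on $n$ modulo $q$, the two phases may not match, and it can be cheaper to repair the mismatch in the interior than at an end. A leap in the interior interacts with the ends only through exponentially rare busy periods, but these determine its position.

As an example, take unit jobs with frequent no-shows and a suitable cost ratio under which slots are double-booked. If the number of appointments is large and odd, exactly one slot is single-booked, and it lies within a bounded distance of the middle of the session. Thus the middle of an optimal schedule can depend on the parity of $n$, however large $n$ is.

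We review earlier work in §2 and set up the model in §3. Section 4 identifies the spacing, and §5 shows that optimal schedules depart from it in a bounded number of places. In §6 we classify the interior departures. In §7 we locate them and obtain the main result, Theorem 7.1. Section 8 draws an algorithmic consequence, §9 treats no-shows and shows that the bound $q-1$ is attained, and §10 concludes.

## 2. Related literature.

The model and the integrality theorem are from Begen and Queyranne [6]. Ge et al. [10] extend their results to piecewise linear costs. Wang [16] observed the dome numerically, and Hassin and Mendel [12] computed optimal schedules with no-shows. Zacharias and Pinedo [17] derive structural properties of optimal overbooking and study its patterns numerically.

The closest results on long sessions are those of Zhou et al. [18], who prove that a constant spacing is asymptotically optimal and bound its gap, and of Armony et al. [2], who find asymptotically optimal schedules on the fluid and diffusion scales. Such results cannot locate a leap, since moving one through the interior changes the total cost by an exponentially small amount.

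For an infinite horizon with average cost, the optimality of sequences $\lfloor k\rho+\theta\rfloor$ in queueing control goes back to Hajek [11]; see also Altman et al. [1]. The same sequences are ground states of one-dimensional models in physics (Hubbard [13], Aubry and Le Daeron [3]), where the slope can be a devil's staircase in the parameters (Bak and Bruinsma [4]). Lemma 4.1 is an instance of this known phenomenon.

Our leaps are the discommensurations of that literature. We borrow from it the idea of studying them through their energies and interactions (Fisher and Szpilka [8]). Micheletti et al. [14] study defects of this kind near the surfaces of antiferromagnetic chains. Our tools are the fluctuation theory of random walks [7, 15] and singularity analysis [9], used in the manner of Banderier and Flajolet [5].

What we add is the description of the exact optima of the finite problem. We are not aware of an earlier result of this kind in appointment scheduling.

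## 3. Assumptions and notation.

The durations $p_1,\dots,p_n$ are i.i.d., nonnegative, integer, bounded, and not constant. They have minimum $\underline p$, maximum $\bar p$, and mean $\mu$. We assume that they have *span one*, i.e., the differences of their possible values have greatest common divisor one. This can be arranged by an affine rescaling. Let $P_k=p_1+\dots+p_k$.

We shift the indices of [6] by one. Job $i$ has appointment date $A_{i-1}$, where $A_0=0$, and $A_n$ is the date of a final dummy appointment. The allocated duration of job $i$ is $a_i=A_i-A_{i-1}$. Its tardiness is $T_i=(T_{i-1}+p_i-a_i)^+$, where $T_0=0$. With $Z_k=A_k-P_k$, the critical path formula of [6] reads

$$T_i=\max_{0\le k\le i}Z_k-Z_i. \tag{1}$$

All jobs have underage rate $u>0$. The overage rate is $1$, except that the last job may have any rate $o\ge1$. The total idle time is $A_n+T_n-P_n$, so the expected cost is

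$$F(\mathbf A)=\sum_{i=1}^n c_i\,\mathrm E T_i+u(A_n-n\mu),\qquad c_1=\dots=c_{n-1}=1,\quad c_n=o+u. \tag{2}$$

By [6, Theorem 5.1], the minimum of $F$ over real vectors is attained at an integer vector. An *optimal schedule* will always mean an integer minimizer.

The distribution, $u$, and $o$ are fixed. Constants may depend on them but never on $n$. We write $f\asymp g$ if $f/g$ lies between two positive constants.

## 4. Basic properties.

For $x>\mu$ define

$$N^{>}(x)=\sum_{k\ge1}\operatorname{Prob}\{P_k>kx\},\qquad N^{\ge}(x)=\sum_{k\ge1}\operatorname{Prob}\{P_k\ge kx\}.$$

Both sums are finite by Chernoff's bound. By Spitzer's formula [15], a constant spacing $x$ has long-run cost $u(x-\mu)+\sum_k k^{-1}\mathrm E(P_k-kx)^+$ per job. Condition (3) below says that $\rho$ minimizes this cost.

**Lemma 4.1 (Staircase).** *For each $u>0$ there is a unique $\rho\in(\mu,\bar p]$ with*

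$$N^{>}(\rho)\le u\le N^{\ge}(\rho). \tag{3}$$

*Call $u$* locked *if both inequalities are strict. If $u$ is locked, then $\rho$ is rational, and every rational in $(\mu,\bar p]$ arises from an interval of locked values. The values of $u$ that are not locked form a set of Hausdorff dimension zero.*

*Proof.* Let $\nu$ be the sum over $k\ge 1$ of the laws of $P_k/k$, so that $N^>(x)=\nu((x,\infty))$ and $N^\ge(x)=\nu([x,\infty))$. The measure $\nu$ is carried by the rationals in $[\underline p,\bar p]$. It charges each of them, as one sees by using only the durations $\underline p$ and $\bar p$. By the central limit theorem, $\nu((\mu,\infty))=\infty$. These facts give all claims but the last.

Fix $x\in(\mu,\bar p)$. From $(0,N^\ge(x)]$ remove the locked intervals of the rationals with denominator at most $k$. There remain $O(k^2)$ intervals, of total length at most $\sum_{j>k}\operatorname{Prob}\{P_j\ge jx\}$. This is exponentially small in $k$, so the dimension is zero. □

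**Lemma 4.2.** *If $u$ is locked and $\rho=\bar p$, then the only optimal schedule has $a_i=\bar p$ for all $i$.*

*Proof.* The inequality $u<N^\ge(\bar p)$ says that $u/(1+u)<\operatorname{Prob}\{p_1=\bar p\}$. Hence

$$\mathrm ET_i\ge \operatorname{Prob}\{p_1=\bar p\}\,(\mathrm ET_{i-1}+\bar p-a_i)^+\ge \frac{u}{1+u}(\mathrm ET_{i-1}+\bar p-a_i).$$

Multiplying by $1+u$ and summing gives $F\ge un(\bar p-\mu)$. By induction on $i$, equality holds exactly when every $a_i=\bar p$. □

The theorems below are immediate in this case, so from now on $\rho<\bar p$. Put

$$X_k=P_k-k\rho,\qquad \delta_k=A_k-k\rho,\qquad \gamma=\min_{\zeta>0}\mathrm E\,\zeta^{X_1}\in(0,1).$$

Thus $Z_k=\delta_k-X_k$. We use Chernoff's bound, together with the lattice local limit theorem [7, §XV.5] for the exponentially tilted law with mean $\rho$. They show that, for some $\ell_0$,

$$\operatorname{Prob}\{X_k\ge -x\}=O(\gamma^k)\quad\text{for each fixed }x, \tag{4}$$

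$$\operatorname{Prob}\{P_k=y\}\asymp k^{-1/2}\gamma^k\quad\text{for } k\ge \ell_0,\ y\in\mathbb Z,\ |y-k\rho|\le1. \tag{5}$$

**Lemma 4.3.** *There is a constant $C$ such that every optimal schedule satisfies $\underline p\le a_k\le C\min\{k,n-k+1\}$ for all $k$.*

*Proof.* If $a_k<\underline p$, then raising $A_k$ alone by one lowers $T_k$ by one and changes no other $T_i$. This lowers $F$.

Now increase $a_j$ by one, keeping the other allocated durations. This adds $u$ to the last term of (2) and increases no $T_i$. If $T_j,\dots,T_k$ were all positive, each falls by one. Optimality therefore gives

$$(k-j+1)\operatorname{Prob}\{T_j,\dots,T_k>0\}\le u. \tag{6}$$

Since $T_i\le T_{i-1}+\bar p$, it follows that $\operatorname{Prob}\{T_k>\ell\bar p\}\le u/(\ell+1)$ for all integers $\ell\ge0$.

Decreasing $a_k$ by one saves $u$. It raises each of $T_k,\dots,T_n$ by at most one, and only if $T_{k-1}+p_k\ge a_k$. Hence

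$$u\le (n-k+c_n)\operatorname{Prob}\{T_{k-1}\ge a_k-\bar p\}.$$

The probability must be positive, so $a_k\le k\bar p$. The preceding tail bound gives $a_k\le(n-k+c_n+1)\bar p$. □

## 5. Near-regularity of optimal schedules.

In this section $u$ is locked or $\rho$ is irrational. In either case we can write

$$u=\lambda N^\ge(\rho)+(1-\lambda)N^>(\rho)\qquad\text{with }0<\lambda<1.$$

We compare a schedule with the real vector $\mathbf L$ given by $L_k=k\rho$. Let $J_i^-$ and $J_i^+$ be the first and last minimizers of $X_k$ over $k\le i$. Define the nonnegative *slacks*

$$G_i^\pm=\max_{k\le i}Z_k-Z_{J_i^\pm},\qquad G_i=\lambda G_i^-+(1-\lambda)G_i^+.$$

Let $M^+$ be the first and $M^-$ the last maximizer of $(X_k)_{k\ge0}$. By Sparre Andersen's theorem [7, §XII.8], these are distributed as the numbers of indices $k\ge1$ with $X_k>0$ and with $X_k\ge0$, respectively. Hence

$$\mathrm EM^+=N^>(\rho),\qquad \mathrm EM^-=N^\ge(\rho). \tag{7}$$

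**Lemma 5.1 (Slack Identity).** *There are numbers $\beta_k=O(\gamma^k+\gamma^{n-k})$, independent of $\mathbf A$, such that*

$$F(\mathbf A)-F(\mathbf L)=\sum_{i=1}^n c_i\,\mathrm EG_i+\sum_{k=1}^n\beta_k(a_k-\rho).$$

*Proof.* By (1), for either sign,

$$T_i(\mathbf A)=T_i(\mathbf L)+G_i^\pm-\sum_{J_i^\pm<k\le i}(a_k-\rho).$$

So the identity holds with

$$\beta_k=u-\sum_{i=k}^n c_i\big(\lambda\operatorname{Prob}\{J_i^-<k\}+(1-\lambda)\operatorname{Prob}\{J_i^+<k\}\big).$$

Reversing the first $i$ steps shows that $i-J_i^+$ and $i-J_i^-$ are distributed as the first and last maximizers of $X$ on $[0,i]$. By (4), $\operatorname{Prob}\{M^-> i\}=O(\gamma^i)$. Therefore

$$\operatorname{Prob}\{J_i^\pm<k\}=\operatorname{Prob}\{M^\pm>i-k\}+O(\gamma^i).$$

Summing with weights $c_i$ gives $\mathrm EM^\pm+O(\gamma^k+\gamma^{n-k})$. Now use (7). □

**Lemma 5.2.** *For each $\ell\ge1$ there is $\kappa_\ell>0$ with the following property. Let $i-j=\ell$, and let $y$ be a possible value of $P_\ell$.*

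(i) *If $y\ge \ell\rho$, then $\mathrm EG_i^-\ge\kappa_\ell(A_i-A_j-y)$. If $y>\ell\rho$, the same holds for $G_i^+$.*

(ii) *If $y\le \ell\rho$, then $\mathrm EG_i^+\ge\kappa_\ell(y-A_i+A_j)$. If $y<\ell\rho$, the same holds for $G_i^-$.*

*Proof.* Fix a nonincreasing list of $\ell$ possible durations with sum $y$. Consider the event that $p_{j+1},\dots,p_i$ is this list and that $X_j<X_k$ for all $k<j$. Since $X$ has negative drift, this event has probability at least some $\kappa_\ell>0$.

On this event $X$ is concave on $[j,i]$. In case (i), the relevant minimizer is therefore $j$, and the slack is at least $Z_i-Z_j=A_i-A_j-y$. In case (ii), it is $i$, and the slack is at least $Z_j-Z_i$. □

The *error* of a window $[j,j+\ell]$ is the distance from $A_{j+\ell}-A_j$ to $\{\lfloor \ell\rho\rfloor,\lceil \ell\rho\rceil\}$. A window with positive error is *irregular*.

**Theorem 5.1 (Bounded Total Error).** *Suppose that $u$ is locked or $\rho$ is irrational. For each $\ell$ there is $K_\ell$ such that, for every $n$ and every optimal schedule, the errors of the windows of length $\ell$ sum to at most $K_\ell$.*

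*Proof.* By Lemma 4.3, the last sum in Lemma 5.1 is bounded. Since $F(\mathbf A)\le F(\mathbf L)$, the sums $\sum_i\mathrm EG_i^\pm$ are bounded too. For $\ell\ge \ell_0$, apply Lemma 5.2(i) with $y=\lceil \ell\rho\rceil$ and Lemma 5.2(ii) with $y=\lfloor \ell\rho\rfloor$. Both values are possible by (5).

For smaller $\ell$, choose $\ell',\ell''\ge \ell_0$ with

$$\lceil(\ell+\ell')\rho\rceil-\lfloor \ell'\rho\rfloor=\lceil \ell\rho\rceil,\qquad \lfloor(\ell+\ell'')\rho\rfloor-\lceil \ell''\rho\rceil=\lfloor \ell\rho\rfloor.$$

If $\rho$ is rational, multiples of its denominator will do. Otherwise, take the fractional part of $\ell'\rho$ near $0$ and that of $\ell''\rho$ near $1$. The error of $[j,j+\ell]$ is then at most the total error of the four windows that start at $j$ or $j+\ell$ and end at $j+\ell+\ell'$ or $j+\ell+\ell''$. Lemma 4.3 covers the boundedly many $j$ for which these windows extend past $n$. □

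## 6. Leaps.

From now on $u$ is locked and $\rho=b/q$ in lowest terms. Then $Y_k=qX_k$ is an integer random walk, and $Y_k\equiv-kb\pmod q$. Theorem 5.1 with $\ell=1$ and $\ell=q$ gives a constant $\Omega$ such that every optimal schedule satisfies

$$|\delta_i-\delta_j|\le\Omega\quad\text{for all } i,j. \tag{8}$$

The *regular sequence of phase* $s\in\mathbb Z$ is $R_k^s=\lfloor(kb+s)/q\rfloor$. The sequences $R^s$ and $R^{s+1}$ differ only on the residue class $\mathcal C_s=\{t: tb+s+1\equiv0 \pmod q\}$, where they differ by one. Direct substitution gives

$$R_k^{s+h}-R_t^s=\Big\lceil\frac{(k-t)b+h}{q}\Big\rceil\qquad(t\in\mathcal C_s). \tag{9}$$

Suppose that an index interval of length at least $q$ contains no irregular window of length at most $q$. On this interval $q\delta_k$ has period $q$, and its $q$ values are distinct integers that differ by less than $q$. They are therefore consecutive. If $s$ is the largest, then $A_k=R^s_k$ on the interval.

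Consider a sequence of integer schedules with $n\to\infty$ that satisfies (8) for some $\Omega$. We call it *settled* if the words $a_1a_2\cdots a_n$ have the form

$$\text{head},\ \text{stretch},\ \text{defect},\ \text{stretch},\ \dots,\ \text{defect},\ \text{stretch},\ \text{tail},$$

with the following properties.

- The head, the tail, and the (possibly empty) list of defects do not depend on $n$. Each defect contains an irregular window.
- The lengths of all stretches tend to infinity.
- The schedule is regular on each stretch, extended by $q$ jobs into the adjacent pieces.

Every sequence of optimal schedules with $n\to\infty$ has a settled subsequence. Indeed, the number of irregular windows of length at most $q$ is bounded. We may assume that each distance among these windows and the two ends is constant or tends to infinity. Since the $a_k$ are bounded, we may also fix the words around each group of windows.

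Continue a defect regularly in both directions. This gives a sequence $(B_k)_{k\in\mathbb Z}$ equal to some $R^s$ far to the left and to some $R^{s+h}$ far to the right. We call $h$ its *charge*. Using durations indexed by $\mathbb Z$, we define the slacks of $B$ as before, and Lemma 5.2 still applies. Set

$$e^\pm(B)=\sum_{i\in\mathbb Z}\mathrm EG_i^\pm,\qquad e(B)=\lambda e^-(B)+(1-\lambda)e^+(B).$$

These numbers and the charge depend only on the defect word.

**Lemma 6.1 (Additivity).** *The sums $e^\pm(B)$ are finite. If two settled sequences $\mathbf A$ and $\mathbf A'$ have the same values of $n$, the same head, and the same tail, then*

$$F(\mathbf A)-F(\mathbf A')\to\sum_B e(B)-\sum_{B'}e(B'),$$

*where the sums run over their respective defects.*

*Proof.* For a regular sequence, $Z_k=\lfloor(s-Y_k)/q\rfloor$ is largest wherever $X_k$ is smallest, so all slacks vanish. In general, (8) gives $0\le G_i^\pm\le\Omega$.

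By (4), with probability $1-O(\gamma^D)$ we have $X_k>X_i+\Omega$ for all $k<i-D$. In that case all minimizers of $X$ and maximizers of $Z$ up to time $i$ lie in $[i-D,i]$. So if two sequences differ by a constant on $[i-D,i]$, their values of $\mathrm EG_i^\pm$ differ by $O(\gamma^D)$. In particular, the terms of $e^\pm(B)$ vanish before the defect and decay geometrically after it.

Let $D$ be the length of the shortest stretch in either schedule. Cut the first sum in Lemma 5.1 at the start of each defect and of the tail. By summing the geometric bounds above, the part that starts at a defect $B$ equals $e(B)+O(\gamma^D)$. Likewise, the first parts for $\mathbf A$ and $\mathbf A'$ agree up to $O(\gamma^D)$, as do the last parts. Finally, the two schedules share their first $D$ and last $D$ allocated durations, so their sums $\sum_k\beta_k(a_k-\rho)$ differ by $O(\gamma^D)$. □

Suppose that $B$ passes from phase $s$ to phase $s+1$, or from $s+1$ to $s$, and that $R^s\le B\le R^{s+1}$. Call $t\in\mathcal C_s$ *old* if $B_t$ has the value of the left phase, and *new* otherwise. We call $B$ a *leap* if

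$$\operatorname{Prob}\{Y_{i-j}=0\}=0\quad\text{whenever } j<i,\ j\text{ is new, and } i\text{ is old}. \tag{10}$$

A leap is *sharp* if all old indices precede all new ones. If $\operatorname{Prob}\{P_q=b\}>0$, then every leap is sharp. This is the case, for instance, when the possible durations are consecutive integers.

Let $w=N^\ge(\rho)-N^>(\rho)>0$ and $\psi(h)=(w/q)\max\{\lambda h,\,-(1-\lambda)h\}$.

**Lemma 6.2 (Cheapest Defects).** *A defect of charge $h$ satisfies $e(B)\ge\psi(h)$. Equality holds for sharp leaps, and it holds only for leaps.*

*Proof.* We have $G_i^--G_i^+=\delta_{J_i^+}-\delta_{J_i^-}$. The pair $(i-J_i^+,\,i-J_i^-)$ is distributed as $(M^+,M^-)$. The difference $M^--M^+$ is a multiple of $q$, because $Y$ has the same value at both times.

In phase $s$, the sum of $\delta_k$ over a period is $s-(q-1)/2$. Hence $\sum_i(\delta_{i+q}-\delta_i)=h$, and this sum has finitely many nonzero terms. By (7) and Fubini's theorem,

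$$e^--e^+=\frac hq\,\mathrm E(M^--M^+)=\frac{wh}{q}.$$

It follows that $e=\psi(h)+e^+$ if $h\ge0$, and $e=\psi(h)+e^-$ if $h\le0$. This proves the inequality.

For a sharp leap of charge $1$ at $t$, we have $Z_k=\lfloor(s+\mathbb 1_{k\ge t}-Y_k)/q\rfloor$. Since $Y$ is integer, this is maximized at the last minimizer of $Y$, so $e^+=0$. For charge $-1$, the same argument with $\mathbb 1_{k<t}$ and the first minimizer gives $e^-=0$.

Conversely, let $h\ge0$ and $e^+=0$, and let $s$ be the left phase. Lemma 5.2 and (5) give

$$\lfloor \ell\rho\rfloor\le B_{j+\ell}-B_j\le\lfloor \ell\rho\rfloor+1\qquad(\ell\ge \ell_0).$$

Fix $k$ and apply these bounds to windows $[j,k]$ with $j$ far to the left. By (9), the lower bound with $j\in\mathcal C_{s-1}$ gives $B_k\ge R_k^s$. The upper bound with $j\in\mathcal C_s$ gives $B_k\le R_k^{s+1}$. Thus $h\le1$. If $h=0$, the lower bound on $[k,i]$ with $i\in\mathcal C_s$ far to the right gives $B_k\le R^s_k$. Then $B$ is regular, which a defect is not. So $h=1$, and Lemma 5.2(ii) with $y=(i-j)\rho$ gives (10).

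If $h<0$ and $e^-=0$, the bounds are $\lceil \ell\rho\rceil-1\le B_{j+\ell}-B_j\le\lceil \ell\rho\rceil$. The same two choices of $j$ give $R^{s-1}\le B\le R^s$. So $h=-1$, and Lemma 5.2(i) gives (10). □

**Proposition 6.1.** *In a settled sequence of optimal schedules, all defects are leaps, they have the same charge, and there are at most $q-1$ of them.*

*Proof.* Let the defects $B^j$ have charges $h_j$ with sum $h$. Choose $h'\equiv h\pmod q$ between $0$ and $h$ with $|h'|\le q-1$. Form a competing schedule with the same head, then $|h'|$ evenly spaced sharp leaps of total charge $h'$, and then the same tail word. The tail fits because $R^{s+q}=R^s+1$. Optimality and Lemmas 6.1 and 6.2 give

$$\sum_j e(B^j)\le\psi(h')\le\psi(h)\le\sum_j\psi(h_j)\le\sum_j e(B^j).$$

So equality holds throughout. The last equality makes each defect a leap, the third gives the charges a common sign, and the second gives $h=h'$. □

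## 7. Location of the leaps.

Lemma 6.1 says nothing about where the leaps are, so we now examine the exponentially small terms. A leap moves by $q$ jobs when a single date changes by one. Independence puts the cost of this change in product form.

**Lemma 7.1 (Marginal Cost).** *Let $\mathbf A$ be integer, let $0<t<n$, and suppose that $t\in\mathcal C_s$ and $A_t=R_t^s$. Raising $A_t$ by one changes $F$ by $QS-1$, where*

$$Q=\operatorname{Prob}\{Z_k\le Z_t\text{ for } 0\le k<t\},\qquad S=\sum_{i=t}^n c_i\operatorname{Prob}\{Z_k\le Z_t\text{ for } t<k\le i\}.$$

*If $A_k=R_k^{s+h}$, then $Z_k\le Z_t$ if and only if $Y_k-Y_t\ge h$.*

*Proof.* For $i\ge t$, the maximum in (1) rises by one exactly when $Z_t$ attains it. The conditions for $k<t$ and for $k>t$ involve disjoint sets of durations. The term $-Z_t$ in $T_t$ contributes $-1$. The last claim follows from (9). □

Let $\varepsilon$ be the common charge of the leaps. Put $\eta=0$ if $\varepsilon=1$, and $\eta=-1$ if $\varepsilon=-1$. For $d\le\infty$, let $\eta_k=\eta$ for $k\le d$ and $\eta_k=\eta+\varepsilon$ for $k>d$. Define

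$$Q_d=\operatorname{Prob}\{Y_k\le\eta_k\text{ for all }k\ge1\},\qquad S_d=\sum_{i\ge0}\operatorname{Prob}\{Y_k>\eta_k\text{ for }1\le k\le i\}.$$

By Lemma 7.1, with time reversed for $Q$, these are the two factors for a leap in an infinite schedule whose only neighbor on that side is another leap at distance about $d$.

The $i$th term of $S_\infty$, multiplied by $Q_\infty$, equals $\operatorname{Prob}\{M^+=i\}$ if $\eta=0$ and $\operatorname{Prob}\{M^-=i\}$ if $\eta=-1$. Hence

$$Q_\infty S_\infty=1. \tag{11}$$

To estimate departures from (11), we use the generating functions

$$V_-(z,\zeta)=\sum_{d\ge0}z^d\,\mathrm E[\zeta^{Y_d};\,Y_1,\dots,Y_d\le\eta],\qquad V_+(z,\zeta)=\sum_{d\ge0}z^d\,\mathrm E[\zeta^{Y_d};\,Y_1,\dots,Y_d>\eta].$$

The Laurent polynomial $\phi(\zeta)=\mathrm E\zeta^{Y_1}$ is strictly convex on $(0,\infty)$, where it has minimum $\gamma$ at a point $\sigma>1$. Let $z_0=1/\gamma$ and $U=\{z:|z|\le z_0,\ z^q\ne z_0^q\}$. Below, $\omega$ ranges over the $q$th roots of unity, so that $\phi(\omega\zeta)=\omega^{-b}\phi(\zeta)$. We need three facts.

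(a) *Factorization.* By the span assumption, $|\phi|<\gamma$ on the circle $|\zeta|=\sigma$ except at the points $\omega\sigma$. So for $z\in U$, the function $1-z\phi(\zeta)$ has positive real part on this circle. Splitting the Laurent series of its logarithm gives

$$1-z\phi(\zeta)=H_0(z)H_-(z,\zeta)H_+(z,\zeta).$$

Here $H_-=\prod(1-x/\zeta)$ over the zeros $x$ inside the circle, $H_+=\prod(1-\zeta/x)$ over the zeros outside, and $H_0\neq0$. All coefficients are analytic in a neighborhood of $U$.

The Spitzer–Baxter identity [7, §XVIII.3] states that, for an open or closed half-line $I$ with endpoint $0$,

$$\sum_{d\ge0}z^d\,\mathrm E[\zeta^{Y_d};Y_1,\dots,Y_d\in I]=\exp\sum_{d\ge1}\frac{z^d}{d}\,\mathrm E[\zeta^{Y_d};Y_d\in I].$$

Thus $(1/V_-,\,1/V_+)$ equals $(H_0H_-,\,H_+)$ if $\eta=0$, and $(H_-,\,H_0H_+)$ if $\eta=-1$.

(b) *The two positive zeros.* For $1\le z<z_0$, the function $1-z\phi$ has two positive zeros $x_1(z)<\sigma<x_2(z)$, both simple. We have $x_1(1)=1$ and $x_1'>0$. They merge into a double zero at $z_0$. Near $z_0$ they are convergent power series in $v=\sqrt{z_0-z}$, and they are exchanged by $v\mapsto-v$. No other zero lies on the circle when $z=z_0$. Therefore

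$$H_-=(1-x_1/\zeta)\tilde H_-,\qquad H_+=(1-\zeta/x_2)\tilde H_+,\qquad H_0=x_2\tilde H_0,$$

where the coefficients of $\tilde H_-$, $\tilde H_+$, and $\tilde H_0$ are analytic near $[1,z_0]$, and $\tilde H_0\ne0$ there. For $H_0$ this follows by comparing the highest powers of $\zeta$ in (a).

Moreover, $\tilde H_\pm(z,\omega)\ne0$ on $[1,z_0]$. Indeed, $1-z\phi(\omega)=1-z\omega^{-b}$ vanishes there only for $z=\omega=1$, and that zero is the simple zero $x_1(1)$.

(c) *Transfer* [9, Theorem VI.4, in the variable $z^q$]. Let a power series in $z^q$ be analytic near $U$ and be a convergent power series in $v$ near $z_0$. Then its coefficient of $z^d$ is $O(d^{-3/2}\gamma^d)$. If an odd power of $v$ occurs and $v^{2k+1}$ is the lowest, then along multiples of $q$ the coefficient is asymptotic to $Cd^{-k-3/2}\gamma^d$ with $C\ne0$.

**Lemma 7.2 (Two Leaps).** *As $d\to\infty$,*

$$\varepsilon(Q_d-Q_\infty)\asymp\varepsilon(S_\infty-S_d)\asymp d^{-3/2}\gamma^d.$$

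*Proof.* Both quantities are nonnegative and nonincreasing in $d$, so we may assume that $q\mid d$.

Choose $\zeta>\sigma$ with $\phi(\zeta)<1$. By Markov's inequality,

$$|Q_d-Q_\infty|\le\sum_{k>d}\operatorname{Prob}\{Y_1,\dots,Y_d\le\eta,\ Y_k\ge-1\}\le C\,\mathrm E[\zeta^{Y_d};Y_1,\dots,Y_d\le\eta].$$

Since $q\mid Y_d$ exactly when $q\mid d$, these expectations are the coefficients of $q^{-1}\sum_\omega V_-(z,\omega\zeta)$. Facts (a)–(c) bound them by $O(d^{-3/2}\gamma^d)$. The same argument with $V_+$ and $1<\zeta<\sigma$ bounds $|S_d-S_\infty|$.

For the lower bounds, note that every path with $Y_d=0$ has a cyclic shift that stays at or below zero. By (5), paths that return to zero at time $d$ without exceeding it have total probability at least a constant times $d^{-3/2}\gamma^d$. Also, the possible steps of $Y$ have both signs and greatest common divisor one, so every integer is a sum of steps.

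Let the walk take one fixed negative step, then such a returning path, and then a fixed nondecreasing list of steps ending at level $\varepsilon$. Let it stay at or below $\varepsilon$ thereafter. These paths have $Y_1,\dots,Y_d\le-1$ and $\max_{k>d}Y_k=\varepsilon$, so they count in exactly one of $Q_d$ and $Q_\infty$.

For $S$, use one fixed positive step, then a returning path that stays at or above its start, and then a fixed nonincreasing list of steps ending at level $\varepsilon$. These paths count in exactly one of $S_d$ and $S_\infty$. □

The effect of an end is harder to estimate, because we do not know the optimal head or tail. An empty start lowers the backlog while a crowded head raises it, and the two effects might conceivably cancel at large distances. The next lemma shows that cancellation can remove at most a power of $d$.

**Lemma 7.3 (A Leap and an End).** *Let $g:\mathbb Z\to\mathbb R$, and consider either of the following sequences.*

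(i) *With $g(y)=1$ for all sufficiently negative $y$:*

$$\mathrm E[g(Y_d);\,Y_1,\dots,Y_d\le\eta]-Q_\infty.$$

(ii) *With $g(y)$ constant for all sufficiently large $y$:*

$$\sum_{0\le i<d}\operatorname{Prob}\{Y_1,\dots,Y_i>\eta\}+\mathrm E[g(Y_d);\,Y_1,\dots,Y_d>\eta]-S_\infty.$$

*Along multiples of $q$, the sequence is asymptotic to $Cd^{-\alpha}\gamma^d$ for some $C\ne0$ and some $\alpha\in\{\frac32,\frac52,\dots\}$.*

*Proof.* Omit the subtracted constant, call it $\Lambda$, and let $\Phi(z)$ be the generating function of the remaining terms over $d\in\{0,q,2q,\dots\}$. These terms tend to $\Lambda$. Take $V=V_-$ in (i) and $V=V_+$ in (ii). Then

$$\Phi(z)=\sum_\omega \xi_\omega(z)V(z,\omega)+\Phi_0(z), \tag{12}$$

where $\Phi_0$ is a finite linear combination of coefficients of $V$ with respect to $\zeta$. Thus $\Phi_0$ is a polynomial in $1/H_0$ and the coefficients of $H_\pm$.

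In (i), $\xi_\omega=1/q$. In (ii), the term with index $i$ is multiplied by $z^i\,z^{q-(i\bmod q)}/(1-z^q)$, and $i\bmod q$ is determined by $Y_i\bmod q$. Expanding in the characters $\omega^{Y_i}$ shows that each $\xi_\omega$ is a polynomial divided by $1-z^q$. It also shows that $\xi_1$ is $z/(q(1-z))$ plus a constant.

By (a), $V_+(z,\omega)$ is analytic near $U$, and $V_-(z,\omega)$ has there only a simple pole at $z=\omega^b$. In both cases, then, $\Phi$ has at most simple poles at $z^q=1$, and $\Phi-\Lambda/(1-z^q)$ is analytic near $U$. By (b), it is a convergent series in $v$ near $z_0$. By (c), it remains to show that an odd power of $v$ occurs.

Suppose that none does. Use (b) to write (12) in terms of $x_1$ and $x_2$, and let $\Phi^*$ be the result of exchanging them. Then $\Phi^*=\Phi$ near $z_0$. Both functions are analytic on $(1,z_0)$, so they agree on this interval. Now let $z\downarrow1$, so that $x_1\to1$ while $x_2$ stays above $\sigma$.

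In (i), $\Phi$ is unbounded because $\Lambda>0$. But $\Phi^*$ is bounded, since its denominators contain $1-x_2/\omega$ in place of $1-x_1/\omega$.

In (ii), $\Phi=O((z-1)^{-1})$. But the term $\omega=1$ of $\Phi^*$ contains both $\xi_1$ and $1/(1-1/x_1)$, so it has exact order $(z-1)^{-2}$. All other terms of $\Phi^*$ are $O((z-1)^{-1})$.

Either case is a contradiction. □

**Theorem 7.1 (Structure of Optimal Schedules).** *Under the assumptions of §3, let $u$ be locked and let $\rho=b/q$ in lowest terms. There is a constant $K$ with the following property. For every $n$ and every optimal integer schedule $\mathbf A$, there are $s\in\mathbb Z$, $\varepsilon\in\{-1,1\}$, and indices $0<t_1<\dots<t_m<n$ with $0\le m\le q-1$ such that:*

(i) *For every $k$ at distance at least $K$ from $0,t_1,\dots,t_m,n$,*

$$A_k=\Big\lfloor\frac{kb+s+\varepsilon\,|\{j:t_j\le k\}|}{q}\Big\rfloor.$$

*If $\operatorname{Prob}\{P_q=b\}>0$, this holds for all $K\le k\le n-K$.*

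(ii) *There are integers $\theta_j$ with $|\theta_j|\le K$ and*

$$\Big|\,t_j-\frac{jn+\theta_j\log_{1/\gamma}n}{m+1}\Big|\le K\qquad(1\le j\le m).$$

(iii) *The gaps $t_{j+1}-t_j$, $1\le j<m$, differ from one another by at most $K$.*

*Proof.* The assertion is trivial for $n<2K$. If no $K$ works, choose counterexamples with $K\to\infty$, so that $n\to\infty$, and pass to a settled subsequence. It suffices to prove the assertion along this subsequence with some fixed $K$.

Let $t_j$ be the first new index of the $j$th leap. Proposition 6.1 gives $m\le q-1$ and (i). We may assume that $m\ge1$. Put $t_0=0$, $t_{m+1}=n$, $d_j=t_{j+1}-t_j$, and $d=\min_j d_j$. Then $d\to\infty$.

*Optimality at one leap.* Fix leap $j$, and say that it lies between phases $s'$ and $s'+1$. Let $t$ be either its last old index or its first new index. Set $A_t$ to its lower value $R^{s'}_t$, keep the other dates, and form $Q$ and $S$ as in Lemma 7.1. In the optimal schedule, one of these two indices has its lower value and the other its upper value. Hence

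$$QS-1\ge0\text{ for one choice of }t,\qquad QS-1\le0\text{ for the other}. \tag{13}$$

The conditions $Y_k-Y_t\ge0$ and $Y_k-Y_t\ge1$ differ only when $Y_k=Y_t$. By (10), we may therefore compute $Q$ as if the whole leap were in its left phase, and $S$ as if it were in its right phase.

*Gaps between leaps.* By (8), all thresholds $h$ in Lemma 7.1 are bounded. By (4), indices at distance more than $2d-O(1)$ from $t$ therefore affect $Q$ and $S$ by $O(\gamma^{2d})$. If $j>1$, then up to this error $Q$ lies between $Q_{d_{j-1}-C}$ and $Q_{d_{j-1}+C}$ for a constant $C$. If $j<m$, then $S$ likewise lies between $S_{d_j-C}$ and $S_{d_j+C}$. Lemma 7.2 applies to both.

*Gaps at the ends.* If $j=1$, fix $k_0\in\mathcal C_{s'}$ just after the head, and condition on the steps between $k_0$ and $t$. The conditional probability that $Z_k\le Z_t$ for all $k<k_0$ is a fixed function $g$ of $Y_t-Y_{k_0}$. It equals one for sufficiently negative arguments. So $Q-Q_\infty$ is the term of index $t-k_0$ in Lemma 7.3(i).

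If $j=m$, take $k_1\in\mathcal C_{s'}$ just before the tail, at a fixed distance from $n$. Given the steps between $t$ and $k_1$, and given that the conditions up to $k_1$ hold, the terms $i\ge k_1$ of $S$ contribute a fixed function $g$ of $Y_{k_1}-Y_t$. It is constant for large arguments. So $S-S_\infty$ is the term of index $k_1-t$ in Lemma 7.3(ii).

*Balance.* Let $\alpha_0$ and $\alpha_m$ be the two exponents supplied by Lemma 7.3. Put $\alpha_j=3/2$ for $0<j<m$, and let $f_j=d_j^{-\alpha_j}\gamma^{d_j}$. We have shown that

$$Q-Q_\infty=\pm\Theta(f_{j-1})+O(\gamma^{2d}),\qquad S-S_\infty=\pm\Theta(f_j)+O(\gamma^{2d}),$$

where each sign is the same for both choices of $t$. By (11),

$$QS-1=S_\infty(Q-Q_\infty)+Q_\infty(S-S_\infty)+O(\gamma^{2d}).$$

So (13) forces $f_{j-1}=O(f_j+\gamma^{2d})$ and $f_j=O(f_{j-1}+\gamma^{2d})$. For a shortest gap $d_j$ we have $\gamma^{2d}=o(f_j)$. Moving outward from it, we get $f_0\asymp f_1\asymp\dots\asymp f_m$.

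The numbers $d_j+\alpha_j\log_{1/\gamma}d_j$ thus agree up to $O(1)$. Since $\sum_j d_j=n$, all $d_j\asymp n$, and

$$d_j=\frac n{m+1}+(\bar\alpha-\alpha_j)\log_{1/\gamma}n+O(1), \tag{14}$$

where $\bar\alpha$ is the mean of the $\alpha_j$. The $\alpha_j$ differ by integers, and those with $0<j<m$ are equal. This gives (ii) and (iii). □

## 8. Algorithms.

For a fixed distribution, the general algorithm of [6, Theorem 7.3] takes $O(n^9)$ time. In our setting, the number of schedules worth examining does not grow with $n$.

**Corollary 8.1.** *Fix the distribution, $o$, and a locked $u$. For every $n$, all optimal integer schedules belong to a list of $O(1)$ candidates. They can all be found with $O(1)$ evaluations of $F$, and hence with $O(n^2)$ arithmetic operations.*

*Proof.* By Theorem 7.1 and (8), there are boundedly many choices for $s$, $\varepsilon$, $m$, the $t_j$, and the dates not covered by (i). Enumerate them. Each evaluation takes $O(n^2\bar p^{\,2})$ operations by [6, Theorem 7.2]. □

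**Remark 8.1.** The algorithm uses the constants $K$ and $\Omega$. Our proof gives no explicit value for $K$, so the corollary makes no claim about inputs in which the distribution or the rates vary.

## 9. No-shows.

We now show that leaps occur. Let each job take one time unit if it shows up, which happens with probability $\pi$, and no time otherwise. Call each integer date $\tau\in[0,A_n]$ a *slot*. Its *size* is $n_\tau=|\{k:A_k=\tau\}|$. The sizes sum to $n+1$, since the dummy appointment is counted.

**Theorem 9.1 (Every Number of Leaps Occurs).** *Fix $q\ge2$. Let $o=1$ and $u=\pi(q^2-q+1)/2$, with $\pi>0$ sufficiently small. Then $u$ is locked and $\rho=1/q$.*

*Let $n$ be large, and let $m\in\{0,\dots,q-1\}$ satisfy $m\equiv-(n+1)\pmod q$. Every optimal integer schedule has $m$ slots of size $q-1$, and all its other slots have size $q$. The $j$th short slot holds appointments with indices $jn/(m+1)+O(1)$.*

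*Proof.* We have $\sum_k\operatorname{Prob}\{P_k\ge\max(2,k/q)\}\le\sum_k2^k\pi^{\max(2,k/q)}=O(\pi^2)$. Hence

$$N^>(1/q)=\pi\tbinom q2+O(\pi^2),\qquad N^\ge(1/q)=\pi\tbinom{q+1}2+O(\pi^2).$$

Since $u=\pi(\binom q2+\frac12)$, the first claim follows. Here and in the next step, constants depend only on $q$.

*Slot sizes.* By Lemma 4.3, the dates are nondecreasing. If the first job of a slot shows up, every other appointment in that slot waits. So (6) bounds the sizes by $M=\binom q2+1\ge q$.

Let $W_\tau$ be the backlog at the start of slot $\tau$. Because $\sum_\tau n_\tau$ is fixed, we can subtract a multiple of it from (2). Up to a term independent of the schedule, this gives

$$F=\pi\sum_\tau\Gamma(n_\tau)+\sum_\tau n_\tau\mathrm EW_\tau+u\,\mathrm ET_n,\qquad \Gamma(k)=\frac{(k-q)(k-q+1)}2+\frac{q-k}{2q}.$$

Here $\Gamma(q)=0$, $\Gamma(q-1)=1/(2q)$, and $\Gamma(k)\ge3/4$ for all other $k$.

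For any sizes bounded by $M$ and any integer $y\ge1$,

$$\operatorname{Prob}\{W_\tau\ge y\}\le\sum_{k\ge1}2^{kM}\pi^{k+y}=O(\pi^{y+1}).$$

So $\mathrm EW_\tau^2$ and $u\,\mathrm ET_n$ are $O(\pi^2)$. Suppose that inserting or deleting a slot changes the backlog entering the next slot from $W$ to $W'$. Later backlogs differ by at most $\max(W,W')$, and they coincide once the larger one vanishes. If $M\pi\le1/2$, this takes at most $2\max(W,W')$ slots in conditional expectation. Each insertion or deletion therefore changes $\sum_\tau n_\tau\mathrm EW_\tau$ by $O(\pi^2)$.

A schedule with the claimed sizes has $\sum_\tau\Gamma(n_\tau)=m/(2q)<1/2$. Take any other collection of sizes bounded by $M$, of which $N$ differ from $q$. Either it has a size outside $\{q-1,q\}$, or $N\ge m+q$. Its sum thus exceeds $m/(2q)$ by at least $\max\{1/4,\ N/(2q)-1/2\}$. It can be turned into a schedule with the claimed sizes by $O(N+1)$ insertions and deletions. For small $\pi$, it is therefore not optimal.

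It follows that $A_k=R_k^{s_k}$, where $s_k$ is the number of short slots before the slot of $k$. Pass to a settled sequence of optimal schedules, and take $\varepsilon=1$ and $\eta=0$.

*No short slot stays near the start.* Otherwise, let $t$ be the first index after the last such slot. Then $A_t$ has its upper value, so optimality requires $QS\le1$ in Lemma 7.1. But $t$ is fixed, $Q\ge\operatorname{Prob}\{Y_1,\dots,Y_t\le0\}>Q_\infty$, and $S\to S_\infty$. This contradicts (11).

*No short slot stays near the end.* Put $r_i=\operatorname{Prob}\{Y_1,\dots,Y_i>0\}$. We claim that, for small $\pi$,

$$u\,r_d\le\tfrac45\sum_{i>d}r_i\qquad(d\ge1). \tag{15}$$

The steps of $Y$ are $-1$ and $q-1$, and $Y_d\equiv-d\pmod q$. If $d\not\equiv-1\pmod q$, then $Y_d>0$ implies $Y_d\ge2$, so $r_{d+1}=r_d$ and (15) holds.

If $d=jq-1$, then $r_d=r_{(j-1)q+1}$, and a walk that has stayed positive until time $(j-1)q+1$ is then at level at least $q-1$. If any of the next $q-1$ jobs shows up, it stays positive through time $d+q$. Hence $\sum_{i>d}r_i\ge q(1-(1-\pi)^{q-1})r_d$. Since $u\le\frac34q(q-1)\pi$, (15) follows.

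Now suppose that some short slot stays near the end, and let $t$ be the last index before the first such slot. Put $d=n-t$, which is fixed. Here $A_t$ has its lower value, so optimality requires $QS\ge1$. All thresholds after $t$ in Lemma 7.1 can be taken to be at least one. By (15),

$$S\le\sum_{i=0}^{d}r_i+u\,r_d\le S_\infty-\tfrac15\sum_{i>d}r_i. \tag{16}$$

Since $Q\to Q_\infty$, this again contradicts (11).

*Positions.* The charge of a defect is the number of short slots it contains. By Proposition 6.1, the short slots are therefore $m$ separate leaps. Suppose that $m\ge1$. At the first leap, $Q-Q_\infty\ge Q_t-Q_\infty$. At the last, (16) holds again and gives $S_\infty-S\ge(S_\infty-S_d)/5$. By Lemma 7.2, $\alpha_0=\alpha_m=3/2$. The logarithmic terms in (14) vanish, which gives the stated positions. The bound is uniform because every sequence of optimal schedules has a settled subsequence. □

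## 10. Future work and conclusion.

Several questions remain. For irrational $\rho$ we have only Theorem 5.1, and we have not treated the countably many endpoints of the locked intervals. We do not know whether leaps of charge $-1$, or nonzero logarithmic corrections $\theta_j$, ever occur. An explicit bound on $K$ would show how long a session must be for the structure to appear, and would make Corollary 8.1 constructive.

For identical jobs with bounded integer durations of span one, and for all cost ratios outside a set of dimension zero, we have described every optimal integer schedule up to a bounded number of choices. It repeats a pattern of $q$ allocated durations, adjusts a bounded number of jobs at each end, and reconciles the two ends with at most $q-1$ nearly evenly spaced leaps. The bound $q-1$ cannot be lowered.
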